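# On the Failure of Feasibility Restoration in a Filter–SQP Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The restoration phase of a filter–SQP method can fail because the linearized constraints are incompatible at every infeasible point. This has been read as evidence that an arbitrarily small perturbation makes the problem infeasible. We examine this inference for $m$ equations of class $C^r$ in $n$ variables, with perturbations measured uniformly on a compact set. It is shown to be valid if $m\le 3$, or if $r\ge 1+(n-m)/4$. Sard's theorem would require $r\ge 1+(n-m)$.

For every $m\ge4$ and every finite $r$, the inference is shown to be false when $n-m\ge 4r+2$, and the smoothness bound is exact for infinitely many values of $n-m$. In particular, there are four $C^2$ equations in eleven variables that remain solvable under all small perturbations, although their linearization is compatible only at the solution itself.

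**Keywords** nonlinear programming, filter, SQP, feasibility restoration, robust feasibility, Sard's theorem.

**AMS subject classifications:** 90C30, 90C55, 65H10, 58K05, 55Q40

## 1 Introduction

Fletcher, Leyffer and Toint [5] prove a global convergence theorem for a filter–SQP algorithm. One outcome that the theorem allows is that the restoration phase never finds an acceptable point at which the quadratic programming (QP) subproblem is compatible. They observe that this can happen even when restoration approaches a feasible point, as with the constraints $x_1^2=0$, $x_1^3=0$. They remark that a problem of this kind can be made infeasible by an arbitrarily small perturbation, and so they interpret the outcome as local infeasibility up to rounding error.

This paper asks whether that interpretation is correct in general. It is clearly correct for the example, and for sufficiently smooth equations it follows from Sard's theorem [14]. However, the functions in [5] are only assumed to be twice continuously differentiable, and Sard's theorem then applies only if $n\le m+1$.

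We show that the answer depends on the number of equations. For at most three equations the interpretation is correct in any number of variables, even for $C^1$ functions. For four or more equations, no finite degree of smoothness makes it correct in all dimensions. What suffices is one derivative, together with one more for every four degrees of freedom, and the number four cannot be increased.

The positive result has two ingredients. A topological argument deals with three equations. An estimate of the size of the set of abnormal multipliers then shows that, after a small shift, all but three equations can be eliminated by the implicit function theorem. The counterexamples adapt a self-similar construction of Kaufman [12], Wenger and Young [16], and Goldstein, Hajłasz and Pankka [8].

The results also bear on a question in geometry. They imply that a $C^1$ map $S^n\to S^3$ whose derivative is nowhere surjective is null-homotopic for every $n$, which is proved in [8] for $n=4$. This and other earlier work is discussed in Section 5.

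## 2 The Restoration Phase

We consider the problem

$$
P\quad\left\{\begin{array}{ll}\underset{x\in\mathbb R^n}{\text{minimize}}& f(x)\\ \text{subject to}& c_i(x)=0\qquad i=1,\dots,m.\end{array}\right.
$$

Let $A(x)$ be the $n\times m$ matrix with columns $\nabla c_i(x)$, and let $h(x)=\|c(x)\|_1$. Norms without a subscript are Euclidean. The subproblem $QP(x,\rho)$ of [5] has the constraints $\|d\|_\infty\le\rho$ and

$$c(x)+A(x)^Td=0. \tag{2.1}$$

We call $x$ *compatible* if (2.1) has a solution, so that $QP(x,\rho)$ is compatible for large $\rho$.

The filter is a finite list of pairs $(h^{(j)},f^{(j)})$ for which $\tau=\min_j h^{(j)}$ is positive. All we need to know about it is that any point with $h(x)\le\beta\tau$ is acceptable, where $\beta\in(0,1)$ is a parameter. The restoration phase ends when it finds a point that is both acceptable and compatible. Failure to do so is outcome $(\mathbb A)$ of Theorem 1 in [5].

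We work under the following assumptions.

**Standard Assumptions**

1. $X$ is a compact subset of an open set $U\subset\mathbb R^n$.
2. The function $c:U\to\mathbb R^m$ is of class $C^r$, where $r\ge1$ is an integer.

The setting of [5] is $r=2$. We say that the constraints are *pathological* if no infeasible point of $U$ is compatible. In this case

$$\operatorname{rank}A(x)<m\qquad\text{for all }x\in U. \tag{2.2}$$

This is because the points of rank $m$ form an open set of compatible points, and $c$ cannot vanish throughout this set unless it is empty.

We say that the constraints are *robustly feasible in $X$* if there is an $\varepsilon>0$ such that $c+e$ has a zero in $X$ for every continuous $e:X\to\mathbb R^m$ with $\max_X\|e\|<\varepsilon$ (compare Franek and Krčál [6]). Thus the perturbations are small errors in the function values. By the Weierstrass theorem, it makes no difference to allow only polynomials $e$. Our question is whether pathological constraints can be robustly feasible.

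We confine attention to equations because the answer for inequalities is immediate. The constraints $x^3\le0$ and $-x^4\le0$ hold strictly at $x=-1$, so they are robustly feasible. At any infeasible point $x>0$, their linearizations require both $d\le-x/3$ and $d\ge-x/4$, which is impossible.

## 3 A Perturbation Theorem

In this section we give conditions under which (2.2) rules out robust feasibility. We often extend a continuous vector function from a closed subset without increasing its maximum norm, which is possible by Tietze's theorem.

The first lemma treats at most three equations. It is stated on a manifold for later use. Cohomology has integer coefficients, and $T^{[j]}$ denotes the $j$-skeleton of a complex $T$. We use the standard fact that, for a finite simplicial pair $(S,S_0)$, a map $S_0\to S^1$ extends over $S$ if and only if its class in $H^1(S_0)$ has zero coboundary in $H^2(S,S_0)$.

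**Lemma 1** *Let $K$ be a compact subset of a $C^1$ manifold $\mathcal M$, let $m\le3$, and let $F:\mathcal M\to\mathbb R^m$ be a $C^1$ map of rank less than $m$ everywhere. Then $F|_K$ is a uniform limit of continuous maps that have no zero in $K$.*

**Proof** If $m=1$ then $F$ is locally constant and takes finitely many values on $K$, so a constant perturbation suffices. Let $m$ be 2 or 3, and fix $\varepsilon>0$.

Take a $C^1$ triangulation of $\mathcal M$ (Whitehead [17]) and a finite subcomplex $T$ containing $K$. Subdivide it so that the image under $F$ of each simplex has diameter less than $\varepsilon$. By the area formula and the rank assumption, the $m$-skeleton of $T$, or of any subdivision of $T$, has an image that is compact and of measure zero.

Hence there is an open ball $Q\subset\{y:\|y\|<\varepsilon\}$ that misses $F(T^{[2]})$. Let $L$ be the subcomplex formed by the closed simplices of $T$ whose images miss $Q$. Because $L$ contains $T^{[2]}$,

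$$H^2(T,L)=0. \tag{3.1}$$

Suppose that $m=3$. Let $\delta>0$ be less than half the radius of $Q$, and take a subdivision $T'$ of $T$ in which the image of each simplex has diameter less than $\delta$. Since $F(T'^{[3]})$ has measure zero, there is a point $q$, within $\delta$ of the centre of $Q$, such that neither of the points $q\pm(0,0,\delta)$ lies in $F(T'^{[3]})$. Write

$$F-q=(z,t),\qquad z\in\mathbb R^2,\quad t\in\mathbb R,$$

and let $\ell$ be the closed segment joining $(0,0,-\delta)$ to $(0,0,\delta)$. Then $q+\ell\subset Q$, so $F-q$ avoids $\ell$ on $L$.

Let $S$ be the union of the closed simplices of $T'$ that meet $\{t=0\}$. On $S$ we have $|t|<\delta$, and therefore $z\ne0$ on $S\cap L$. We claim that

$$z/\|z\|:S\cap L\to S^1\quad\text{extends to a continuous map}\quad u:S\to S^1. \tag{3.2}$$

The obstruction is $z^*\omega\in H^2(S,S\cap L)$, where $\omega$ generates $H^2(\mathbb R^2,\mathbb R^2\setminus0)$. To show that it vanishes, put

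$$Y=\mathbb R^3\setminus\{(0,0,\pm\delta)\},\qquad Y_0=\mathbb R^3\setminus\ell,\qquad V=\mathbb R^2\times(-\delta,\delta).$$

The open sets $Y_0$ and $V$ have union $Y$ and intersection $(\mathbb R^2\setminus0)\times(-\delta,\delta)$. By excision, the pull-back of $\omega$ to $(V,V\cap Y_0)$ is the restriction of a class $\Omega\in H^2(Y,Y_0)$.

Let $T_*=T'^{[3]}\cup L$. By the choice of $q$, the function $F-q$ maps $(T_*,L)$ into $(Y,Y_0)$. The complex $T'$ is obtained from $T_*$ by adding cells of dimension at least four, so (3.1) gives $H^2(T_*,L)=0$. Thus $(F-q)^*\Omega=0$. Restricting to $S\cap T_*$, which is mapped into $V$, shows that $z^*\omega$ vanishes in $H^2(S\cap T_*,S\cap L)$. Restriction from $H^2(S,S\cap L)$ to this group is an isomorphism, again because the missing cells have dimension at least four. This proves (3.2).

If $m=2$, take $q$ to be the centre of $Q$, and put $z=F-q$ and $S=T$. Then (3.2) follows directly from (3.1).

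In either case, using any metric on $T$, define on $S$

$$\tilde z=\big(\|z\|+\min\{\varepsilon,\operatorname{dist}(x,L)\}\big)\,u .$$

This function has no zero, and it equals $z$ on $S\cap L$. A point outside $L$ lies in a simplex of $T$ whose image meets $Q$, so $\|z\|<3\varepsilon$ there. Hence $\|\tilde z-z\|\le7\varepsilon$ on $S$. Extend $\tilde z-z$ to $T$ with the same bound.

The map $\tilde z$ if $m=2$, or $(\tilde z,t)$ if $m=3$, is within $8\varepsilon$ of $F$. It has no zero, because in the second case $t=0$ implies $x\in S$. *q.e.d.*

To reduce the general case to Lemma 1, we need $m-3$ combinations of the constraints whose gradients are independent on an entire level set. The obstacle is the set of *abnormal multipliers*, that is, non-zero vectors $\xi$ with $A(x)\xi=0$. The next lemma shows that there are few of these. Its proof follows Yomdin's method [19] of replacing a function by its Taylor polynomials.

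We use three properties of semialgebraic sets (van den Dries [3]).

- A semialgebraic family of non-empty sets has a semialgebraic selection.
- A semialgebraic map on a subset of $\mathbb R^N$ is $C^2$ on an open subset of $\mathbb R^N$ that has full measure in its domain.
- The members of a semialgebraic family have a uniformly bounded number of connected components.

**Lemma 2** *Let the standard assumptions hold, with $m\ge4$ and $n-m\le4(r-1)$. Write multiplier vectors in the form $\xi=(1,\lambda,\mu)$, where $\lambda\in\mathbb R^{m-4}$ and $\mu\in\mathbb R^3$. Then the set*

$$Z=\{(c(x),\mu)\ :\ x\in U,\ A(x)\xi=0\text{ for some }\lambda\}$$

*has measure zero in $\mathbb R^{m+3}$.*

**Proof** It suffices to treat the part of $Z$ for which $x$ lies in a fixed closed cube in $U$ and $\|\xi\|_\infty\le R$. Divide the cube into $O(\delta^{-n})$ cubes of side $2\delta$. On such a cube, with centre $x_0$, Taylor's theorem gives

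$$c(x_0+\delta z)=c(x_0)+\delta\big(\pi(z)+E(z)\big),\qquad z\in[-1,1]^n .$$

Here $\pi$ is a polynomial map of degree at most $r$. All entries of $E$ and $DE$ are bounded by a positive number $\eta=o(\delta^{r-1})$ that does not depend on $x_0$. Define

$$\Pi(w)=\pi(z)+\eta v,\qquad w=(z,v)\in[-1,1]^{n+m}.$$

The derivative $D\Pi$ is bounded independently of $x_0$ and of small $\delta$. Let

$$W=\big\{(\Pi(w),\mu)\ :\ \|w\|_\infty\le1,\ \|\xi\|_\infty\le R,\ \|D\Pi(w)^T\xi\|_\infty\le mR\eta\big\}.$$

Suppose that $A(x)\xi=0$ at $x=x_0+\delta z$, and choose $v=E(z)/\eta$. Then $\Pi(w)=(c(x)-c(x_0))/\delta$ and $D\Pi^T\xi=(-DE^T\xi,\ \eta\xi)$, so $(\Pi(w),\mu)\in W$. The small cube therefore contributes at most $\delta^m\operatorname{vol}W$ to the measure of $Z$. We shall show that

$$\operatorname{vol}W\le C\eta^4, \tag{3.3}$$

with $C$ independent of $x_0$ and $\delta$.

The sets $W$ belong to a semialgebraic family whose parameters are $\eta$ and the coefficients of $\pi$. For each $(p,\mu)\in W$, select corresponding values of $w$ and $\lambda$, semialgebraically in $(p,\mu)$ and the parameters. Put $a=D\Pi(w)^T\xi$, so that $\|a\|_\infty\le mR\eta$. These functions of $(p,\mu)$ are $C^2$ on an open set $W^\circ$ of full measure in $W$. Since $p=\Pi(w)$, we have on $W^\circ$ an identity of differential forms

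$$\theta:=\sum_i\xi_i\,dp_i=\sum_j a_j\,dw_j. \tag{3.4}$$

Now consider the form of top degree

$$\Theta=\theta\wedge d\theta\wedge d\theta\wedge d\theta\wedge dp_2\wedge\dots\wedge dp_{m-3},$$

in which the factors $dp_i$ are absent if $m=4$. If we use the first sum in (3.4), these factors remove every term that involves $\lambda$ or $d\lambda$. Hence

$$\Theta=\pm6\,dp_1\wedge\dots\wedge dp_m\wedge d\mu_1\wedge d\mu_2\wedge d\mu_3. \tag{3.5}$$

If we use the second sum, together with $dp=D\Pi\,dw$, then $\Theta$ becomes a sum of a bounded number of terms

$$b\;da_{j_1}\wedge da_{j_2}\wedge da_{j_3}\wedge dw_{i_1}\wedge\dots\wedge dw_{i_m},\qquad |b|=O(\eta). \tag{3.6}$$

The map $\Psi=(a_{j_1},a_{j_2},a_{j_3},w_{i_1},\dots,w_{i_m})$ sends $W$ into a box of volume $O(\eta^3)$. A point of $W^\circ$ at which $\det D\Psi\ne0$ is an isolated point of its fibre. The fibres belong to a fixed semialgebraic family, so the number of such points in a fibre is uniformly bounded. The area formula then gives $\int_{W^\circ}|\det D\Psi|=O(\eta^3)$. Comparing (3.5) with (3.6) proves (3.3).

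Summing over the small cubes, the measure in question is $O(\delta^{m-n}\eta^4)=o(\delta^{\,4(r-1)-(n-m)})$, which tends to zero with $\delta$. *q.e.d.*

**Corollary** *Under the same assumptions, for almost every $(p,B)\in\mathbb R^m\times\mathbb R^{(m-3)\times3}$, the matrix $[\,I\ \ B\,]A(x)^T$ has rank $m-3$ at every $x\in U$ with $c(x)=p$.*

**Proof** If the rank is deficient, the matrix has a left null vector with some component equal to 1. By symmetry it suffices to treat null vectors $(1,\lambda)$. The set of pairs $(p,B)$ for which such a vector occurs is $\sigma$-compact, and hence measurable.

Partition $c=(c_1,c',c'')$ with $c''\in\mathbb R^3$. Let $\mu^T$ be the first row of $B$, and fix the remaining rows $B'$. Then $(1,\lambda,\mu)$ is an abnormal multiplier for the function $(c_1,\ c'+B'c'',\ c'')$, which is an invertible linear transformation of $c$. By Lemma 2, the pairs $(p,\mu)$ that arise form a null set. The result follows from Fubini's theorem. *q.e.d.*

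We can now prove the main result of this section.

**Theorem 1** *Let the standard assumptions hold, and suppose that*

$$m\le3\qquad\text{or}\qquad r\ge1+\frac{n-m}{4}. \tag{3.7}$$

*If (2.2) holds, and in particular if the constraints are pathological, then they are not robustly feasible in $X$.*

**Proof** If $m\le3$, apply Lemma 1 with $\mathcal M=U$. Otherwise fix $\varepsilon>0$ and choose $(p,B)$ as in the corollary, with $\|p\|<\varepsilon$. Put $G=[\,I\ \ B\,](c-p)$, and let $F$ consist of the last three components of $c-p$. Thus $(G,F)$ is an invertible linear transformation of $c-p$.

The set

$$\mathcal M=\{x\in U:\ G(x)=0,\ \operatorname{rank}DG(x)=m-3\}$$

is a $C^1$ manifold that contains $c^{-1}(p)$. Its tangent space is the null space of $DG$, so the restriction of $F$ to $\mathcal M$ has rank $\operatorname{rank}A-(m-3)\le2$.

The points of $X$ at which $G=0$ and $DG$ is rank deficient form a compact set on which $F\neq0$. Hence, for all small $\delta>0$, the compact set

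$$K=\{x\in X:\ G(x)=0,\ \|F(x)\|\le\delta\}$$

lies in $\mathcal M$. By Lemma 1 there is a continuous $e_0:X\to\mathbb R^3$ with $\max\|e_0\|<\delta$ such that $F+e_0$ has no zero in $K$. Then $(G,F+e_0)$ has no zero in $X$. Equivalently, $c+e$ has no zero in $X$, where

$$e=-p+(-Be_0,\ e_0).$$

For small $\delta$ we have $\max\|e\|<\varepsilon$. *q.e.d.*

The consequence for the algorithm is that outcome $(\mathbb A)$ can be avoided on robustly feasible problems.

**Corollary 1** *Let the standard assumptions and (3.7) hold, and let the constraints be robustly feasible in $X$. Let $V$ be a bounded open set with $X\subset V\subset U$. For any filter with $\tau>0$, the set $V$ contains a non-empty open set of acceptable and compatible points. A restoration phase that also tests an independent uniform sample from $V$ at each of its steps therefore terminates with probability one.*

**Proof** Put $X'=\{x\in X:h(x)\le\frac12\beta\tau\}$ and $U'=\{x\in V:h(x)<\beta\tau\}$. A sufficiently small perturbation on $X'$ extends to $X$, and any zero of the perturbed function lies in $X'$. Thus the constraints are robustly feasible in $X'$. By Theorem 1, the open set of points in $U'$ at which $A$ has rank $m$ is not empty. All of these points are acceptable and compatible. *q.e.d.*

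**Corollary 2** *If (3.7) holds, every $C^r$ map $S^n\to S^m$ of rank less than $m$ everywhere is null-homotopic.*

**Proof** We may assume that the map is surjective. Remove one point from $S^m$ and its preimage from $S^n$. Stereographic projection then gives a proper map $c:U\to\mathbb R^m$ with $U\subset\mathbb R^n$ open. Apply Theorem 1 on $X=\{\|c\|\le1\}$ to obtain a perturbation $e$ with $\max\|e\|<\frac14$ that removes all zeros. Multiply $e$ by a cut-off function that equals 1 where $\|c\|\le\frac12$ and 0 where $\|c\|\ge1$. Adding the product to $c$ gives a homotopic map that omits a point of $S^m$. *q.e.d.*

## 4 A Family of Counterexamples

We now show that (3.7) is close to being necessary. Call an integer $k\ge1$ *admissible* if there is a class $\alpha\in\pi_{k+3}(S^3)$ such that

(i) $(u+v)\circ\alpha=u\circ\alpha+v\circ\alpha$ for all $u,v\in\pi_3(Y)$ and every space $Y$, and

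(ii) $\alpha$ and all its iterated suspensions are non-zero.

Every suspension has property (i). The next lemma collects known facts from homotopy theory.

**Lemma 3** *The integers $2p-3$, with $p$ prime, and $8s+2$, with $s\ge0$, are admissible.*

**Proof** Let $\eta:S^3\to S^2$ now denote the Hopf map, and let $\Sigma$ denote suspension. For $k=1$ and $k=2$ take $\Sigma\eta$ and $\Sigma(\eta\circ\Sigma\eta)$, which are stably non-zero.

Let $p$ be an odd prime. By results of Serre (see Toda [15, Chapter XIII]), $\pi_{2p}(S^3)$ contains an element $\alpha$ of order $p$ that satisfies (ii), whereas $\pi_{2p}(S^j)$ has no $p$-torsion for odd $j\ge5$. By Hilton's theorem [11], the two sides of (i) differ by a sum of terms $w_i\circ H_i(\alpha)$. Here $w_i$ is an iterated Whitehead product, and $H_i$ is a homomorphism into one of these groups $\pi_{2p}(S^j)$. Thus $H_i(\alpha)=0$ and (i) holds. This observation goes back to Berstein and Hilton [2].

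Finally let $s\ge1$. Toda's element $\mu_3\in\pi_{12}(S^3)$ has order two and has non-zero image in $\pi_9KO$ (see [15] and Adams [1]). It extends to a map $\bar\mu:M\to S^3$, where $M=S^{12}\cup_2e^{13}$. The group $\widetilde{KO}{}^3(M)$ is cyclic of order four, and its generators are the elements that restrict non-trivially to $S^{12}$. So $\bar\mu$ pulls back the generator of $\widetilde{KO}{}^3(S^3)$ to a generator.

Adams [1] constructs a stable map $\Sigma^8M\to M$ that induces an isomorphism in $KO$-theory. By the suspension theorem it is realized by a map of spaces. Compose $\bar\mu$ with $s-1$ successive suspended copies of this map, and restrict to the bottom cell. The result is a class $\nu\in\pi_{8s+4}(S^3)$ with non-zero image in $\pi_{8s+1}KO$. Multiplication by $\eta$ is injective on this group, so $\alpha=\Sigma(\eta\circ\nu)$ satisfies (i) and (ii) with $k=8s+2$. *q.e.d.*

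The next lemma uses the self-similar construction of [12], [16] and [8].

**Lemma 4** *Let $k>4(r-1)$ be admissible, with class $\alpha$, and let $n=k+4$. There is a $C^r$ function $F:\mathbb R^n\to\mathbb R^4$ such that*

*(a) $F$ vanishes only at the origin,*

*(b) on spheres about the origin, $F$ represents $\alpha$ in $\pi_{n-1}(\mathbb R^4\setminus0)$, and*

*(c) at each $x\ne0$ there is an index $i$ with $F_i(x)\neq0$ and $\nabla F_i(x)=0$.*

**Proof** Divide $J=[0,1]^4$ into $N^4$ equal cubes $\psi_j(J)$, where $\psi_j(y)=y_j+y/N$. Let $Y$ be the union of their boundaries. Let $\mathcal B$ be the closed unit ball in $\mathbb R^n$. Its interior contains $N^4$ disjoint closed balls $\phi_j(\mathcal B)$, where $\phi_j(x)=x_j+sx$, $s=\kappa N^{-4/n}$, and $\kappa>0$ depends only on $n$. Since $n>4r$, we can fix $N$ so large that

$$Ns^r>1. \tag{4.1}$$

Let $\mathcal D$ be $\mathcal B$ with the interiors of these balls removed.

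We first need a way of smoothing maps into $Y$. Take a smooth non-decreasing function on $\mathbb R$ that equals $l/N$ near $l/N$ for every integer $l$. Let $\Lambda:\mathbb R^4\to\mathbb R^4$ apply this function to each coordinate. Then $\Lambda$ maps a neighbourhood of $Y$ into $Y$, and a neighbourhood of $\partial J$ into $\partial J$. Every convex combination of $\Lambda$ and the identity maps $Y$ into $Y$ and $\partial J$ into $\partial J$. Applying $\Lambda$ to a smooth approximation of a representative of $\alpha$ gives a smooth map $b:S^{n-1}\to\mathbb R^4$ that takes values in $\partial J\simeq S^3$ and represents $\alpha$.

Next we construct a smooth map $g:\mathcal D\to\mathbb R^4$, with values in $Y$, such that near the boundary of $\mathcal D$

$$g(x)=b(x/\|x\|),\qquad g(\phi_j(x))=\psi_j\big(b(x/\|x\|)\big)\qquad(\|x\|\text{ near }1). \tag{4.2}$$

The space $Y$ is the 3-skeleton of a subdivided cube, so it is 2-connected and $\pi_3(Y)=H_3(Y)$. In this group $[\partial J]=\sum_j[\partial\psi_j(J)]$. Property (i) gives

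$$[\partial J]\circ\alpha=\sum_j[\partial\psi_j(J)]\circ\alpha .$$

Thus the class prescribed on the outer sphere is the sum of the classes prescribed on the inner spheres. This is the condition for a continuous map $\mathcal D\to Y$ satisfying (4.2) to exist.

Let $g_1$ be a close smooth approximation to such a map that agrees with it on a collar of $\partial\mathcal D$. Let $\chi:\mathcal D\to[0,1]$ be smooth, zero near $\partial\mathcal D$, and equal to 1 outside the collar. Then $g=(1-\chi)g_1+\chi\,\Lambda\circ g_1$ has the required properties.

Extend $g$ to a smooth map $g^{(0)}:\mathbb R^n\to\mathbb R^4$ that equals $b(x/\|x\|)$ outside $\mathcal B$. Define

$$g^{(l+1)}=\psi_j\circ g^{(l)}\circ\phi_j^{-1}\ \text{ on each }\phi_j(\mathcal B),\qquad g^{(l+1)}=g^{(0)}\ \text{ elsewhere}.$$

These maps are smooth by (4.2). When $l$ increases by one, the maximum norm of the $i$th derivative of $g^{(l+1)}-g^{(l)}$ is multiplied by $(Ns^i)^{-1}$. By (4.1), the sequence converges in $C^r$ to a function $\hat g$, and $\hat g\circ\phi_j=\psi_j\circ\hat g$ on $\mathcal B$.

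Let $\mathcal C$ be the Cantor set of points $\bigcap_l\phi_{j_1}\cdots\phi_{j_l}(\mathcal B)$. At such a point, the value of $\hat g$ is the point $\bigcap_l\psi_{j_1}\cdots\psi_{j_l}(J)$. Also $\|D\hat g\|\le(Ns)^{-l}\max_{\mathcal B}\|D\hat g\|$ there for every $l$, so $D\hat g=0$ on $\mathcal C$.

A point $x\notin\mathcal C$ has a neighbourhood that is covered by finitely many sets $\{\hat g_i=a\}$ with $a$ rational. For at least one of these sets, $\hat g_i(x)=a$ and $\nabla\hat g_i(x)=0$. Otherwise each of them would be empty or a hypersurface near $x$, and they could not cover a neighbourhood.

Choose $y^*\in J$ with all coordinates irrational. It lies in exactly one cube at each level, and it is not attained outside $\mathcal C$. So it has exactly one preimage $x^*$. The function $F(x)=\hat g(x^*+x)-y^*$ then satisfies (a) and (c). It satisfies (b) because $\hat g=b$ on $\partial\mathcal B$ and $y^*$ is interior to $J$. *q.e.d.*

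Simply appending equations $y=0$ to this system would create compatible infeasible points, namely those with $x=0$ and $y\neq0$. To avoid this we use Whitney's example [18] of a $C^r$ function on $\mathbb R^{r+1}$ that is not constant along an arc of critical points.

**Theorem 2** *Let $m\ge4$ and $r\ge1$, and suppose that some admissible $k$ satisfies*

$$4(r-1)<k\le n-m .$$

*Then there is a $C^r$ function $c:\mathbb R^n\to\mathbb R^m$ for which the constraints $c=0$ are pathological and are robustly feasible in a compact set. If $m=4$ and $n=k+4$, the feasible point can be taken to be unique.*

**Proof** Adding variables on which $c$ does not depend preserves both properties, so we may assume that $n=m+k$. It suffices to find a pathological $c$ and a closed topological ball $X$ such that $c|_{\partial X}$ is a homotopically non-trivial map into $\mathbb R^m\setminus0$. Small perturbations preserve this homotopy class, and so they must leave a zero in $X$.

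If $m=4$, take $c=F$ from Lemma 4. By (c), equation (2.1) has no solution at any $x\ne0$, and (b) gives robust feasibility.

If $m>4$, use variables $(x,y)\in\mathbb R^{k+4}\times\mathbb R^{m-4}$. Since $k+4\ge r+1$, Whitney's example provides a $C^r$ function $w:\mathbb R^{k+4}\to\mathbb R$ and a continuous path $\zeta:[0,\infty)\to\mathbb R^{k+4}$, constant on $[0,1]$ and on $[2,\infty)$, such that

$$\nabla w(\zeta(t))=0\ \text{ for all }t,\qquad w(\zeta(1))=0,\qquad w(\zeta(2))=1.$$

Put $\Phi_0(x,y)=x-\zeta(\|y\|)$ and $\Gamma=\{\Phi_0=0\}$. By smooth approximation on the complement of $\Gamma$, there is a continuous map $\Phi$ that is smooth off $\Gamma$ and satisfies $\|\Phi-\Phi_0\|\le\frac12\|\Phi_0\|$.

Let $\theta_j$ be a smooth, odd, non-decreasing function that vanishes exactly on $[-1/j,1/j]$. Each function $\theta_j\circ F_i\circ\Phi$ vanishes near $\Gamma$, and so is of class $C^r$. Choose positive numbers $\varepsilon_j$ so small that the series

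$$G_i=\sum_j\varepsilon_j\,\theta_j\circ F_i\circ\Phi,\qquad i=1,\dots,4,$$

converge in $C^r$ on compact sets. Then $G_i$ has the same sign as $F_i\circ\Phi$. Let $\chi$ be a smooth function that is zero near 0 and equals 1 on $[1,\infty)$, and define

$$c=(G,E),\qquad E(x,y)=w(x)\,\chi(\|y\|)\,y/\|y\|.$$

We show first that these constraints are pathological. Off $\Gamma$, property (c) gives an index $i$ with $G_i\ne0$ and $\nabla G_i=0$, so the point is not compatible. At an infeasible point of $\Gamma$ we have $w(x)\ne0$, and hence $\|y\|>1$. The vector $\xi=y/\|y\|$ then satisfies $\xi^TE=w(x)\ne0$. It also satisfies $\xi^TDE=0$, because $\nabla w(x)=0$ and the derivative of $y/\|y\|$ takes values orthogonal to $y$. So this point is not compatible either.

It remains to prove robust feasibility. Let $X=\{\|x\|\le R,\ \|y\|\le2\}$, where $R>\max\|\zeta\|$. We deform $c$ in three stages, none of which creates a zero on $\partial X$.

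1. Deform $G$ linearly to $F\circ\Phi$, and then deform $\Phi$ linearly to $\Phi_0$. The zero set of the first block remains $\Gamma$. This set meets $\partial X$ only where $\|y\|=2$, and there $E=y/2$.
2. Deform $E$ linearly to $y$. The second block remains non-zero on $\Gamma\cap\partial X$.
3. Scale $\zeta$ to zero. The only zero has $y=0$ and $\|x\|<R$.

The final map is $(F(x),y)$. On $\partial X$ it represents $\pm\Sigma^{m-4}\alpha$, which is non-zero by (ii). *q.e.d.*

**Corollary** *Let $m\ge4$. Pathological, robustly feasible constraints of class $C^r$ exist whenever $n-m\ge4r+2$. If $n-m$ has the form $2p-3$ with $p$ prime, or $8s+2$ with $s\ge0$, they exist if and only if $r<1+(n-m)/4$.*

**Proof** One of $4r-2$ and $4r+2$ has the form $8s+2$, which gives the first statement. For the second, take $k=n-m$ in Theorem 2 and compare with Theorem 1. *q.e.d.*

## 5 Discussion

For $C^1$ equations the answer is complete: pathological constraints always fail to be robustly feasible if and only if $m\le3$ or $n\le m$. For the $C^2$ functions of [5], the interpretation of restoration failure is correct if $m\le3$ or $n-m\le4$. It is incorrect in general if $m\ge4$ and $n-m\ge7$, as the choice $p=5$ shows. Our theorems do not decide the cases $n-m=5$ and $n-m=6$. For any $r$, at most five values of $n-m$ are left open.

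The choice $p=5$ and $m=4$ gives the example in eleven variables mentioned in the abstract. On this example, no restoration method can terminate except by landing exactly on the solution. Yet no sufficiently small continuous error in the constraint values makes the problem infeasible. The convergence theorem of [5] is unaffected, since it lists outcome $(\mathbb A)$ explicitly. What changes is the conclusion that may be drawn from that outcome. Later analyses, such as that of Kiessling, Leyffer and Vanaret [13], take a convergent restoration method as given.

The classical route to a result like Theorem 1 is to show that $c(U)$ has measure zero. For $n\ge m$, Sard's theorem [14] gives this when $r\ge1+(n-m)$. Federer's refinement [4, 3.4.3], together with the constant rank theorem, gives it when $r\ge1+(n-m)/2$. A constant perturbation then suffices. Kaufman's $C^1$ map of rank at most one from a cube onto a square [12] shows that constant perturbations do not suffice throughout the range (3.7).

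Beyond that range of smoothness, the closest work concerns the question, raised by Guth [9], of when a map of low rank can be homotopically non-trivial. Wenger and Young [16] show that Lipschitz maps of rank at most one on a ball factor through trees, which corresponds to $m=2$. Hajłasz, Schikorra and Tyson [10] and Goldstein, Hajłasz and Pankka [8] use the Hopf invariant to treat maps of balls and spheres with $(n,m)=(4,3)$. Counterexamples with $m\ge4$ are given in the Lipschitz class in [16], and in the class $C^1$ in [7] and [8]. We are not aware of an earlier result for three equations in arbitrary dimension, of the bound $1+(n-m)/4$, or of counterexamples of class $C^2$ or smoother. The self-similar scheme in Lemma 4 belongs to these authors. What is added to it here is the higher smoothness, the incompatibility at every infeasible point, and the passage to $m>4$ with no increase in $n-m$.

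Two limitations of the positive result should be noted. The perturbation in Theorem 1 is small in its values, but nothing is claimed about its derivatives. Also, Corollary 1 gives no bound on the number of samples required, or on the length of the step $d$ at the point that is found. It would be useful to have such bounds in terms of the size of the perturbations that the constraints can withstand.
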